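\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Assigning Jobs to a Markov Machine Without Tracking It: Even Spacing or Bursts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a server that sends jobs to a time-slotted Markov machine and receives neither samples nor acknowledgments. The machine is free, busy with an internal job, or busy with a job of the server, and it drops any job that finds it busy. In each slot, a free machine starts an internal job with probability $q$, an internal job ends with probability $q_0$, and a job of the server ends with probability $q_1$. We ask how submissions of a given rate should be placed in time to maximize the rate of accepted jobs. If $q_1\geq q_0$, it is optimal to alternate long blocks of at most two kinds, each of which is either equally spaced or silent. If $q_1<q_0$ and $q+q_0\leq 1$, the balanced (Sturmian) schedule is optimal at every rate, although the objective need not be multimodular. We give the optimal throughput explicitly in both cases. The boundary is sharp: for $q+q_0\leq 1$ and $q_1>q_0$, the balanced schedule is optimal at only finitely many rates. Finally, we charge a penalty for each dropped job and a fixed cost for each idle slot. For $q+q_0\leq1$, the optimal submission rate is a complete devil's staircase in the penalty when $q_1<q_0$, while finitely many schedules cover all penalties when $q_1>q_0$.
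\end{abstract}

\section{Introduction}
A growing body of work tracks a computing device in order to decide when to give it a job, see e.g., \cite{BU,LU1,LU2,MBU,Chamoun} and the survey \cite{survey}. The device, called a Markov machine, also serves internal jobs. In the model of Banerjee and Ulukus \cite{BU}, a sampler tells the server that the machine is free, the server responds with a job, and a penalty is paid if the machine has become busy in the meantime. They show that a threshold on the age of incorrect information gives an optimal sampling policy. A distinctive feature of their model is that the machine has two busy states, since internal jobs and jobs of the server are completed at different speeds.

These works optimize the collection and the use of samples. To judge what the samples are worth, we also need to know what the server can do with none, and this is the problem that we consider. The server fixes its submission slots in advance. After a submission, it knows that the machine is busy, but not which of the two busy states it is in. The probabilities of these states depend on the entire past schedule.

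The classical answer to such open-loop problems is to spread the submissions as evenly as possible. Hajek \cite{Hajek} proved this for an exponential queue by introducing multimodularity, and \cite{AGH} extends the method to many other systems. The works closest to ours are \cite{Koole,ABGH}, on open-loop routing to servers without buffers. There, every submission resets the state of the server that receives it, so only the time since the last submission matters. Our machine has this property when its two service speeds are equal. Admission control with little state information is also studied in \cite{LinRoss,HR}, and \cite{Niu} shows by examples that regularity does not always reduce losses in a single-server system. To our knowledge, none of these works determines an optimal open-loop schedule for a machine with two unequal service speeds.

We show that the answer depends on which kind of job is faster. Let $q$ be the probability of starting an internal job, and let $q_0$ and $q_1$ be the completion probabilities of internal jobs and of the jobs of the server. The model of \cite{BU} has $q_0=q$. We first derive an identity that writes the number of accepted jobs as a sum over single gaps, minus $q_1-q_0$ times a sum of squares (Theorem~\ref{th:id}). This solves the case $q_1\geq q_0$, where long bursts of equally spaced jobs are optimal (Theorem~\ref{th:fast}). Our main result is that the balanced schedule is optimal at every rate when $q_1<q_0$ and $q+q_0\leq1$ (Theorem~\ref{th:slow}). The theory of \cite{Hajek,AGH} does not give this, because multimodularity can fail (Remark~\ref{rem:mm}). Instead, we use the fact that reversing time leaves the throughput unchanged. We then find how the optimal rate varies with the drop penalty (Theorem~\ref{th:pen}). We do not solve the case where $q_1<q_0$ and $q+q_0>1$; there, the balanced schedule can be suboptimal.

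Some of our tools are borrowed. Bellman functions and maximizing measures are standard in ergodic optimization \cite{Jenkinson}, and the monotone pairing of past and future in Lemma~\ref{lem:tight} is of the kind used in \cite{LOT}. Once only two gap lengths remain, we use the window-counting argument of \cite{Hubbard,Hajek}, and the staircase arises as in \cite{BB}. Sturmian optimality for other systems of two maps is proved in \cite{BM,DS}. The new step is the reduction from arbitrary gaps to two consecutive ones, in Lemma~\ref{lem:two}.

\section{System Model and Problem Formulation}
The machine is internally busy ($\mathsf I$), free ($\mathsf F$), or busy with a job of the server ($\mathsf E$). In each slot, it first makes a transition. It moves from $\mathsf F$ to $\mathsf I$ with probability $q$, from $\mathsf I$ to $\mathsf F$ with probability $q_0$, and from $\mathsf E$ to $\mathsf F$ with probability $q_1$, and otherwise it keeps its state. All three probabilities lie in $(0,1)$. The server may then submit one job. A free machine accepts it and moves to $\mathsf E$ at once, and a busy machine drops it. The initial state is arbitrary. We write
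\begin{align}
&\lambda=1-q-q_0, \qquad r=1-q_1,\nonumber\\
&\delta=q_1-q_0, \qquad \pi=q_0/(q+q_0).
\end{align}
For the symmetric machine of \cite{BU}, the condition $\lambda\geq0$ reads $q\leq\frac12$.

A schedule is a deterministic list of submission slots $t_0<t_1<\cdots$, with gaps $n_k=t_k-t_{k-1}$. Let $N(T)$ be the number of submissions in the first $T$ slots, and let $M(T)$ be the expected number of them that are accepted. The schedule has rate $\rho$ if $N(T)/T\to\rho$. Our first problem is to find
\begin{align}\label{eq:P1}
\Theta(\rho)=\sup_{\text{schedules of rate }\rho}\ \limsup_{T\to\infty}\frac{M(T)}{T}.
\end{align}
The \emph{balanced} schedule of rate $\rho\in(0,1]$ submits in the slots $\lceil k/\rho\rceil$, $k\geq1$.

In the second problem, the rate is not prescribed. Each dropped job costs $p>0$, and each slot that ends with a free machine costs $S>0$. We look for a schedule that attains
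\begin{align}\label{eq:P2}
\inf\ \limsup_{T\to\infty}\frac1T\,\E[\text{cost of the first $T$ slots}].
\end{align}
The drop penalty is that of \cite{BU}. The idle cost in \cite{BU} grows with the age of the incorrect estimate, whereas ours is constant per slot; our results do not cover the growing cost. Below, $O(1)$ denotes a term that is bounded uniformly over $T$ and over schedules.

\section{Optimal Policy}
We begin by expressing (\ref{eq:P2}) through $M$ and $N$.

\begin{lemma}\label{lem:cost}
Let $\kappa=p/(p+S\pi/q_1)$. The expected cost of the first $T$ slots is
\begin{align}
S\pi T-\Big(p+\frac{S\pi}{q_1}\Big)\big(M(T)-\kappa N(T)\big)+O(1).
\end{align}
Moreover, $M(T)\leq q_1T+O(1)$.
\end{lemma}
\begin{proof}
Let $i_t,f_t,e_t$ be the probabilities of $\mathsf I,\mathsf F,\mathsf E$ at the end of slot $t$. Then $e_t=re_{t-1}+M(t)-M(t-1)$ and $i_t=(1-q_0)i_{t-1}+qf_{t-1}$. Summing over $t\leq T$ gives $q_1\sum e_t=M(T)+O(1)$ and $q_0\sum i_t=q\sum f_t+O(1)$. Hence $\sum f_t=\pi(T-M(T)/q_1)+O(1)$. The cost is $S\sum f_t+p(N(T)-M(T))$.
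\end{proof}

The machine is never free at the end of slot $t_k$. Its distribution there is thus described by one number $y_k$, the probability of $\mathsf E$. Define
\begin{align}
h_n=\sum_{j=0}^{n-1}r^j\lambda^{n-1-j},\quad b_n=r^n+\delta h_n,\quad u_n=1-r^n.
\end{align}
As $r-\lambda=q-\delta$, we have $r^n-\lambda^n=(q-\delta)h_n$, and therefore
\begin{align}\label{eq:b}
b_n=\lambda^n+qh_n,\qquad (q-\delta)b_n=qr^n-\delta\lambda^n.
\end{align}
Throughout, $K=\max\{N(T)-1,0\}$ is the number of gaps completed by slot $T$.

\begin{lemma}\label{lem:rec}
We have $\sup_n|b_n|<1$, and
\begin{align}
y_k&=\pi(1-\lambda^{n_k})+b_{n_k}y_{k-1},\label{eq:rec}\\
M(T)&=\sum_{k=1}^K u_{n_k}y_{k-1}+O(1).\label{eq:M}
\end{align}
Under a constant gap $n$, the state $y_k$ and the acceptance probability converge geometrically to
\begin{align}
y_n^*=\frac{\pi(1-\lambda^n)}{1-b_n}\quad\text{and}\quad \theta_n=u_ny_n^*,
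\end{align}
respectively. Also, $\theta_1=q_1$ and $\theta_n\to\pi$. If $\lambda\geq0$, then $y_n^*$ is strictly decreasing in $n$.
\end{lemma}
\begin{proof}
Start from a submission that leaves the state $y$. After $j$ transitions, $\mathsf E$ has probability $r^jy$. The probability $f_j$ of $\mathsf F$ satisfies $f_0=0$ and $f_{j+1}=q_0+\lambda f_j+\delta r^jy$. Thus $f_n=\pi(1-\lambda^n)+\delta h_ny$. A submission at this point gives the state $r^ny+f_n$, which is (\ref{eq:rec}). It is accepted with probability
\begin{align}\label{eq:acc}
y_k-r^{n_k}y_{k-1}=u_{n_k}y_{k-1}+y_k-y_{k-1},
\end{align}
and summing gives (\ref{eq:M}).

The right side of (\ref{eq:rec}) is the probability of not being in $\mathsf I$. It lies in $(0,1)$ when $y_{k-1}=0$, and in $(0,1]$ when $y_{k-1}=1$. Hence $|b_n|<1$. Since $b_n\to0$ and $b_1=1-q_0$, the claims on $\sup_n|b_n|$, the limits and $\theta_n$ follow.

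By (\ref{eq:b}), $\pi/y_n^*=1-qh_n/(1-\lambda^n)$. For $\lambda\geq0$, the number $(1-\lambda)h_n/(1-\lambda^n)$ is the average of $1,r,\dots,r^{n-1}$ with weights $\lambda^{n-1},\dots,\lambda,1$. Passing to $n+1$ multiplies these weights by $\lambda$ and adds the smaller value $r^n$ with weight $1$. The average strictly decreases, and so does $y_n^*$.
\end{proof}

The following identity measures the effect of mixing different gaps.

\begin{theorem}\label{th:id}
For all parameters and all schedules,
\begin{align}
M(T)=&\sum_{k=1}^K\theta_{n_k}-\frac{\delta}{2\pi q}\sum_{k=1}^K(1-b_{n_k}^2)(y_{k-1}-y^*_{n_k})^2\nonumber\\&+O(1).\label{eq:id}
\end{align}
\end{theorem}
\begin{proof}
Let $\Psi(y)=\frac{q-\delta}{q}y+\frac{\delta}{2\pi q}y^2$. By (\ref{eq:b}), $(1-b_n)\Psi'(y_n^*)=u_n$. A gap $n$ takes $y$ to $y'$, where $y'-y_n^*=b_n(y-y_n^*)$. Expanding $\Psi$ around $y_n^*$ gives
\begin{align*}
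\Psi(y)-\Psi(y')=u_ny-\theta_n+\frac{\delta}{2\pi q}(1-b_n^2)(y-y_n^*)^2.
\end{align*}
We sum this along the schedule and use (\ref{eq:M}).
\end{proof}

For $\delta>0$, every change of gap is therefore costly. Call a \emph{mode} either silence or submission with a constant gap $n$. The modes have the rate and throughput pairs $(0,0)$ and $(1/n,\theta_n/n)$, $n\geq1$. Let $\hat\Theta$ be the least concave function on $[0,1]$ that lies on or above all these points.

\begin{theorem}\label{th:fast}
Let $q_1\geq q_0$. Then $\Theta=\hat\Theta$, and $\Theta(\rho)$ is attained by alternating growing blocks of at most two modes.

If moreover $q_1>q_0$ and $q+q_0\leq1$, then $\theta_n$ has a largest maximizer $n^\circ$, with $\theta_{n^\circ}>\pi$, and $\Theta(\rho)=\theta_{n^\circ}\rho$ for $\rho\leq1/n^\circ$. In this case, the balanced schedule is strictly suboptimal at every positive rate outside $\{1,\frac12,\dots,\frac1{n^\circ}\}$.
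\end{theorem}
\begin{proof}
The points of the modes form a compact set, so $\hat\Theta$ is continuous. Give weight $n_k/T$ to the point of the gap $n_k$, and give the remaining weight to $(0,0)$. Then (\ref{eq:id}) and Jensen's inequality yield
\begin{align}\label{eq:ub1}
M(T)\leq T\hat\Theta(K/T)+O(1).
\end{align}
The point $(\rho,\hat\Theta(\rho))$ lies on the boundary of the convex hull of a compact planar set. It is thus a convex combination of the points of two modes. For $j=1,2,\dots$, divide a round of $j$ slots between these modes in the corresponding proportions, up to rounding. By Lemma~\ref{lem:rec}, each block deviates by a bounded amount from the counts of its mode. The total error by slot $T$ is $O(\sqrt T)$, which proves the first claim.

Now let $\delta>0$ and $\lambda\geq0$. By (\ref{eq:b}), $\theta_n>\pi$ is equivalent to $qh_n>r^n(1-\lambda^n)$. The ratio $h_n/r^n$ tends to $1/(r-\lambda)>1/q$ if $\lambda<r$, and to infinity otherwise. Hence $\theta_n>\pi$ for all large $n$. As $\theta_n\to\pi$, the index $n^\circ$ exists. All the points lie on or below the line of slope $\theta_{n^\circ}$ through the origin, which gives $\Theta$ on $[0,1/n^\circ]$. It also shows that a constant gap $n>n^\circ$ is suboptimal.

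If $1/\rho$ is not an integer, the balanced schedule has two gaps $m$ and $m+1$, and $n_k\neq n_{k+1}$ for a positive fraction of the indices. For each such index,
\begin{align*}
|y^*_m-y^*_{m+1}|\leq|y_{k-1}-y^*_{n_k}|+|y_k-y^*_{n_{k+1}}|.
\end{align*}
The left side is positive by Lemma~\ref{lem:rec}. The sum of squares in (\ref{eq:id}) then grows linearly in $T$, so the throughput is below $\hat\Theta(\rho)$.
\end{proof}

For $\delta<0$, the squares in (\ref{eq:id}) reward changes of gap, and we need a different argument. \emph{From here through Theorem~\ref{th:slow}, we assume that $\delta<0$ and $\lambda\geq0$.} Then $0\leq\lambda<r<1$. We write $\bar z=1-z$ for any number $z$, and set
\begin{align}
\gamma=\frac{q}{q-\delta},\qquad C=\frac{\pi}{\gamma\bar\gamma},\qquad U_n=\gamma(1-r^n).
\end{align}
Here $0<\bar\gamma<\pi$, and (\ref{eq:b}) gives $b_n=\gamma r^n+\bar\gamma\lambda^n\in(0,r]$. In the variable $x=1-\bar\gamma y/\pi\in[0,1]$, Lemma~\ref{lem:rec} becomes
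\begin{align}\label{eq:Mx}
x_k=\phi_{n_k}(x_{k-1}),\quad M(T)=C\sum_{k=1}^KU_{n_k}\bar x_{k-1}+O(1),
\end{align}
where
\begin{align}\label{eq:phi}
\phi_n(x)=U_n+b_nx=\gamma(1-r^n\bar x)+\bar\gamma\lambda^nx.
\end{align}
Each $\phi_n$ is an increasing contraction of $[0,1]$ into $[0,1)$. Its fixed point $x_n^*=U_n/(1-b_n)$ is strictly increasing in $n$, by Lemma~\ref{lem:rec}. We also define
\begin{align}
&A_n=\gamma\bar r\,r^n,\qquad B_n=\bar\gamma\bar\lambda\,\lambda^n,\nonumber\\
&D_n(c,d)=A_n\bar c\bar d+B_ncd,
\end{align}
so that $U_{n+1}-U_n=A_n$ and $b_n-b_{n+1}=A_n+B_n$.

We now evaluate local changes to a schedule. For a word of gaps $v=(n_1,\dots,n_L)$ and $c,d\in[0,1]$, let $c_0=c$, $c_j=\phi_{n_j}(c_{j-1})$, and
\begin{align}
G(v;c,d)=\sum_{j=1}^LU_{n_j}\bar c_{j-1}-d\,c_L.
\end{align}
Here $c$ summarizes the past, and $d$ is the price that the future puts on the final state. For a single gap,
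\begin{align}\label{eq:G1}
G(n;c,d)=U_n(1-c-d)-b_ncd.
\end{align}
By induction on $L$, the function $G(v;c,d)$ is affine in $c$, with slope $-\phi_{n_1}\cdots\phi_{n_L}(d)$. Hence it depends on $n_j$ only through the term $G(n_j;c_{j-1},d_j)$, where $d_j=\phi_{n_{j+1}}\cdots\phi_{n_L}(d)$. By (\ref{eq:G1}), raising $n_j$ by one thus changes $G(v;c,d)$ by
\begin{align}\label{eq:inc}
D_{n_j}(c_{j-1},d_j).
\end{align}

\begin{lemma}\label{lem:ex}
Let $n>m\geq1$ and $c,d\in[0,1]$.

(a) If $c>d$, then $G((m,n);c,d)>G((n,m);c,d)$.

(b) If $n\geq m+2$, $c\leq d$ and $r^m\bar d>r^{n-1}\bar c$, then $G((n-1,m+1);c,d)>G((n,m);c,d)$.
\end{lemma}
\begin{proof}
We have
\begin{align*}
G((n,m);c,d)={}&U_n+U_m-U_nU_m-b_nb_mcd\\
&-c(U_n+b_nU_m)-d(U_m+b_mU_n).
\end{align*}
The difference in (a) is therefore $(c-d)(1-b_n)(1-b_m)(x_n^*-x_m^*)>0$.

For (b), we compare both words with $(n-1,m)$. By (\ref{eq:inc}), their difference is
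\begin{align}\label{eq:diff}
D_m(\phi_{n-1}(c),d)-D_{n-1}(c,\phi_m(d)).
\end{align}
Put $a_1=r^m\bar d$, $a_2=r^{n-1}\bar c$, $l_1=\lambda^md$ and $l_2=\lambda^{n-1}c$. By (\ref{eq:phi}), the first term of (\ref{eq:diff}) is
\begin{align*}
\gamma\bar r\,a_1(\gamma a_2+\bar\gamma\bar l_2)+\bar\gamma\bar\lambda\,l_1(\gamma\bar a_2+\bar\gamma l_2).
\end{align*}
The second term is the same with the indices $1$ and $2$ exchanged. Thus (\ref{eq:diff}) equals
\begin{align*}
\gamma\bar\gamma\big[\bar r\,(a_1\bar l_2-a_2\bar l_1)+\bar\lambda\,(l_1\bar a_2-l_2\bar a_1)\big].
\end{align*}
This is positive, since $a_1>a_2$ and $1>l_1\geq l_2$.
\end{proof}

Next, we charge a price $g>0$ per slot, so that a gap $n$ from the state $x$ earns $R(n,x)=U_n\bar x-gn$. For a bounded two-sided sequence of gaps $(n_k)_{k\in\mathbb Z}$, \emph{site} $k$ is the position between $n_k$ and $n_{k+1}$. We attach to it the two numbers
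\begin{align}
x_k&=U_{n_k}+b_{n_k}U_{n_{k-1}}+b_{n_k}b_{n_{k-1}}U_{n_{k-2}}+\cdots,\nonumber\\
w_k&=U_{n_{k+1}}+b_{n_{k+1}}U_{n_{k+2}}+\cdots.\label{eq:xw}
\end{align}
They lie in $[0,1)$ and satisfy $x_k=\phi_{n_k}(x_{k-1})$ and $w_{k-1}=\phi_{n_k}(w_k)$. Reversing the sequence exchanges the roles of $x$ and $w$. If a word occupies the positions between sites $k$ and $k+L$, we call $c=x_k$ and $d=w_{k+L}$ its \emph{end values}.

\begin{lemma}\label{lem:tight}
For each $g>0$, there are a number $\beta$, a nonempty compact set $\Omega$ of uniformly bounded two-sided gap sequences that is invariant under shifts and reversal, and an ergodic shift-invariant probability $P$ on $\Omega$, with the following properties.

(a) Every schedule satisfies $\sum_{k=1}^KR(n_k,x_{k-1})\leq K\beta+1$, and $\E_PR(n_1,x_0)=\beta$.

(b) If $(x,w)$ and $(x',w')$ belong to any two sites of any sequences in $\Omega$, then $(x-x')(w-w')\leq0$.

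(c) If a word $v$ occurs in $\Omega$ with end values $c,d$, then $G(v;c,d)\geq G(v';c,d)$ for every word $v'$ with the same length and the same sum.
\end{lemma}
\begin{proof}
For $\alpha\in(0,1)$, let $V_\alpha(x)$ be the supremum of $\sum_k\alpha^{k-1}R(n_k,x_{k-1})$ over all gap sequences started from $x_0=x$. Since $U_n\leq1-b_n$, each finite-valued sum is affine in $x$ with slope in $[-1,0]$. Thus $V_\alpha$ is $1$-Lipschitz, and only gaps $n\leq n_g=\lfloor1+2/g\rfloor$ can attain the maximum in its Bellman equation. Also, $(1-\alpha)V_\alpha(0)\in[-g,1]$. By the Arzel\`a--Ascoli theorem, $V_\alpha-V_\alpha(0)$ and $(1-\alpha)V_\alpha(0)$ converge along some sequence $\alpha\to1$ to a $1$-Lipschitz function $W$ and a number $\beta$. They satisfy
\begin{align}\label{eq:bell}
W(x)+\beta\geq R(n,x)+W(\phi_n(x))
\end{align}
for all $n$ and $x$, and for each $x$, equality holds for some $n\leq n_g$. Summing (\ref{eq:bell}) gives the inequality in (a).

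Call a sequence in $\{1,\dots,n_g\}^{\mathbb Z}$ \emph{tight} if (\ref{eq:bell}) is an equality at $(n_k,x_{k-1})$ for every $k$. The tight sequences form a compact shift-invariant set. It is nonempty, since it contains every limit point of the shifts of a trajectory that always chooses a gap with equality. It therefore carries an ergodic probability $P$, and averaging (\ref{eq:bell}) gives $\E_PR(n_1,x_0)=\beta$.

Under any stationary law, (\ref{eq:xw}) gives
\begin{align*}
\E[U_{n_1}x_0]=\sum_{\ell\geq2}\E[U_{n_1}b_{n_2}\cdots b_{n_{\ell-1}}U_{n_\ell}],
\end{align*}
and each term is unchanged by reversal. The reversed law $P'$ thus also has mean reward $\beta$. The slack in (\ref{eq:bell}) is continuous and nonnegative, and it has mean zero under $P'$. Hence the support of $P'$ consists of tight sequences. Let $\Omega$ be the union of the supports of $P$ and $P'$.

Fix a site $k$ of a sequence in $\Omega$, and any $z\in[0,1]$. Apply the gaps $n_{k+1},\dots,n_{k+L}$ both to $z$ and to $x_k$. We sum (\ref{eq:bell}) along the two trajectories, with equality along the second. Subtracting and letting $L\to\infty$, we obtain
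\begin{align}\label{eq:sub}
W(z)\geq W(x_k)-w_k(z-x_k).
\end{align}
Adding (\ref{eq:sub}) for two sites, each evaluated at the state of the other, proves (b). For (c), let $c_L$ and $c_L'$ be the states reached from $c$ through $v$ and $v'$. By tightness and (\ref{eq:bell}), the reward of $v$ plus $W(c_L)$ is at least the reward of $v'$ plus $W(c_L')$. By (\ref{eq:sub}), $W(c_L')\geq W(c_L)-d(c_L'-c_L)$. The terms in $g$ cancel, and (c) follows.
\end{proof}

The exchange in Lemma~\ref{lem:ex}(b) needs the two end values to be close. Reversal provides a site where this can be checked, and that site in turn controls all the others.

\begin{lemma}\label{lem:two}
Each sequence in $\Omega$ takes its values in a set of the form $\{m,m+1\}$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:ex}(a) and~\ref{lem:tight}(c), if a word $(n,m)$ with $n>m$ occurs in $\Omega$, its end values satisfy
\begin{align}\label{eq:desc}
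c\leq d.
\end{align}
Let $x_-$ and $x_+<1$ be the least and the greatest value of $x_0$ on $\Omega$. By reversal, they are also the extreme values of $w_0$.

\emph{Step 1: $\bar x_+>r\bar x_-$.} This is clear if $x_-=x_+$, so let $x_-<x_+$. Take one site with $x=x_+$ and one with $w=x_-$. By Lemma~\ref{lem:tight}(b), at least one of them has $(x,w)=(x_+,x_-)$. Let $(n,m)$ be the two gaps around this site, with end values $c,d\in[x_-,x_+]$. Then
\begin{align*}
x_+=\phi_n(c)\leq\phi_n(x_+),\qquad x_-=\phi_m(d)\geq\phi_m(x_-).
\end{align*}
It follows that $x_m^*\leq x_-<x_+\leq x_n^*$. Thus $n>m$, and $c\leq d$ by (\ref{eq:desc}). Using (\ref{eq:phi}) and $\lambda^nc\leq\lambda^md$,
\begin{align*}
0\leq\bar c-\bar d\leq x_+-x_-\leq\gamma(r^m\bar d-r^n\bar c).
\end{align*}
As $\gamma<1$, this gives $(1+r^m)\bar d\geq(1+r^n)\bar c$. If $n\geq m+2$, then
\begin{align*}
1+r^n-r^{n-1-m}(1+r^m)\geq(1-r)(1-r^{n-1})>0,
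\end{align*}
so that $\bar d>r^{n-1-m}\bar c$. Lemma~\ref{lem:ex}(b) then contradicts Lemma~\ref{lem:tight}(c). Hence $n=m+1$, and $x_+\leq\phi_{m+1}(d)$. Therefore,
\begin{align*}
\bar x_+&\geq\gamma r^{m+1}\bar d+\bar\gamma(1-\lambda^{m+1}d)\\
&>r\big[\gamma r^m\bar d+\bar\gamma(1-\lambda^md)\big]=r\bar x_-.
\end{align*}
In particular, the end values of every word in $\Omega$ satisfy
\begin{align}\label{eq:close}
\bar d>r\bar c.
\end{align}

\emph{Step 2: neighboring gaps differ by at most one.} If $(n,m)$ occurs with $n\geq m+2$, then (\ref{eq:desc}) and (\ref{eq:close}) give the hypotheses of Lemma~\ref{lem:ex}(b). This contradicts Lemma~\ref{lem:tight}(c). Increasing pairs are covered by reversal.

\emph{Step 3: no sequence takes three values.} Suppose that one does. By Step~2, it or its reversal contains a word $v=(n+1,n,\dots,n,n-1)$, with $j\geq1$ copies of $n$. Let $c,d$ be the end values of $v$. Applying (\ref{eq:desc}) to the first two and to the last two gaps gives
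\begin{align}\label{eq:two}
c\leq\phi_n^{j-1}\phi_{n-1}(d),\qquad \phi_n^{j-1}\phi_{n+1}(c)\leq d.
\end{align}
We claim that $c\leq d$. If $c\leq x_n^*$, then $\phi_n(c)\geq c$ and $\phi_{n+1}(c)\geq c$, so the claim follows from the second inequality. If $c>x_n^*$, then $\phi_n(c)<c$ and $\phi_{n-1}(c)<c$, so $d<c$ would violate the first inequality.

Now replace $v$ by $j+2$ copies of $n$. We compare both words with $(n,\dots,n,n-1)$. By (\ref{eq:inc}), the replacement changes $G$ by
\begin{align*}
\Delta_j=D_{n-1}(\phi_n^{j+1}(c),d)-D_n(c,\phi_n^j\phi_{n-1}(d)).
\end{align*}
Since $\phi_n^j(z)=b_n^jz+(1-b_n^j)x_n^*$ and $D$ is affine in each argument, $\Delta_j=b_n^j\Delta_0+(1-b_n^j)\Delta_\infty$. Here $\Delta_0$ is the expression (\ref{eq:diff}) for the pair $(n+1,n-1)$. It is positive by the claim, (\ref{eq:close}) and Lemma~\ref{lem:ex}(b). Further,
\begin{align*}
\Delta_\infty&=D_{n-1}(x_n^*,d)-D_n(c,x_n^*)\\
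&=A_{n-1}\bar x_n^*(\bar d-r\bar c)+B_{n-1}x_n^*(d-\lambda c)\geq0.
\end{align*}
Thus $\Delta_j>0$, which contradicts Lemma~\ref{lem:tight}(c).
\end{proof}

It remains to order two consecutive gaps in the best way. For an integer $m\geq1$, put
\begin{align}
x^\circ=\frac{A_m}{A_m+B_m},\quad \eta=x^\circ-\phi_m(x^\circ),\quad \tau=\frac{b_{m+1}}{b_m}.
\end{align}
Then $\tau\in(0,1)$ and $\phi_m(x^\circ)=\phi_{m+1}(x^\circ)$. Also, $\eta\neq0$, because $x_m^*\neq x_{m+1}^*$. Let $\psi$ be the piecewise linear function on $[0,\infty)$ with $\psi(j)=\tau^j$ at the integers. For $s=m+\sigma$ with $\sigma\in[0,1]$, define
\begin{align}\label{eq:H}
H(s)=\bar x^\circ(U_m+\sigma A_m)+x^\circ\eta-\eta^2\sum_{\ell\geq0}b_m^\ell\psi(\ell\sigma).
\end{align}

\begin{lemma}\label{lem:H}
(a) A stationary sequence with gaps in $\{m,m+1\}$ and mean gap $s$ satisfies $\E[U_{n_1}\bar x_0]\leq H(s)$. Along the balanced schedule of rate $1/s$, the average of $U_{n_k}\bar x_{k-1}$ tends to $H(s)$. In particular, $CH(n)=\theta_n$ at the integers, so $H$ is well defined on $[1,\infty)$.

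(b) $H$ is increasing and concave. Its derivative is a positive pure jump function, whose jumps are exactly at the rationals $s>1$.
\end{lemma}
\begin{proof}
Let $\xi_k=x^\circ-x_k$. For both gaps, $U_n=x^\circ-\eta-b_nx^\circ$. Hence $\xi_k=\eta+b_{n_k}\xi_{k-1}$, and
\begin{align*}
U_{n_k}\bar x_{k-1}=\bar x^\circ U_{n_k}+(x^\circ-\eta)\xi_{k-1}-x^\circ(\xi_k-\eta).
\end{align*}
The mean of the right side is $\bar x^\circ(U_m+\sigma A_m)+x^\circ\eta-\eta\E\xi_0$. Iterating the recursion gives $\E\xi_0=\eta\sum_{\ell\geq0}b_m^\ell\E[\tau^{Z_\ell}]$, where $Z_\ell$ counts the gaps $m+1$ among $\ell$ consecutive gaps. As $\psi$ is convex and $\E Z_\ell=\ell\sigma$, we get $\E[\tau^{Z_\ell}]\geq\psi(\ell\sigma)$. In the balanced schedule, $Z_\ell$ is always $\lfloor\ell\sigma\rfloor$ or $\lceil\ell\sigma\rceil$, and its average is $\ell\sigma$. The same computation with averages along the schedule therefore holds with equality. This proves (a).

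On $(m,m+1)$, the one-sided derivatives of $H$ are given by the uniformly convergent series
\begin{align*}
H'(s)=\bar x^\circ A_m-\eta^2\sum_{\ell\geq1}\ell\,b_m^\ell\psi'(\ell\sigma).
\end{align*}
The function $\psi'$ is a negative, nondecreasing step function that jumps at every positive integer. This proves (b) inside each interval.

At the endpoints, we use $b_m(1-\tau)=A_m+B_m$, the relation $\eta=(1-b_n)(x^\circ-x_n^*)$ for $n\in\{m,m+1\}$, and the identity
\begin{align*}
D_m(x,x)=\bar x^\circ A_m+(A_m+B_m)(x^\circ-x)^2.
\end{align*}
Summing the series shows that the right derivative at $m$ is $D_m(x_m^*,x_m^*)$, and that the left derivative at $m+1$ is $D_m(x_{m+1}^*,x_{m+1}^*)$. At an integer $n\geq2$, the derivative thus drops by $D_{n-1}(x_n^*,x_n^*)-D_n(x_n^*,x_n^*)>0$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{th:slow}
Let $q_1<q_0$ and $q+q_0\leq1$. For every $\rho\in(0,1]$, the balanced schedule is optimal for (\ref{eq:P1}), and
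\begin{align}
\Theta(\rho)=C\rho H(1/\rho).
\end{align}
\end{theorem}
\begin{proof}
The balanced schedule has this throughput, by (\ref{eq:Mx}) and Lemma~\ref{lem:H}(a). For the converse, let $s=1/\rho$, and let $g>0$ be the right derivative of $H$ at $s$. Take $\beta$ and $P$ from Lemma~\ref{lem:tight}. By Lemma~\ref{lem:two} and ergodicity, $P$ is carried by one pair of gaps $\{m,m+1\}$. If $s'$ is its mean gap, then Lemma~\ref{lem:H} gives
\begin{align*}
\beta\leq H(s')-gs'\leq H(s)-gs.
\end{align*}
Since $\sum_{k\leq K}n_k\leq T$, Lemma~\ref{lem:tight}(a) and (\ref{eq:Mx}) show that every schedule satisfies
\begin{align}\label{eq:ub2}
M(T)\leq C\big[K(H(s)-gs)+gT\big]+O(1).
\end{align}
We divide by $T$ and let $K/T\to\rho$.
\end{proof}

\begin{corollary}\label{cor}
Let $q+q_0\leq1$. The balanced schedule is optimal at every rate if and only if $q_1\leq q_0$.
\end{corollary}
\begin{proof}
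By Theorems~\ref{th:fast} and~\ref{th:slow}, only the case $\delta=0$ remains. There, $\theta_n=\pi(1-\lambda^n)$ is concave in $n$. Let $\theta(\cdot)$ be its linear interpolation. By (\ref{eq:id}), the balanced schedule achieves $\rho\,\theta(1/\rho)$. This function is concave and passes through the points of all modes, so it is at least $\hat\Theta(\rho)$.
\end{proof}

\begin{remark}
The assumption $q+q_0\leq1$ cannot be removed from Theorem~\ref{th:slow}. If $\lambda<0$ and $\delta=0$, then $\theta_1>\pi>\theta_2$. By continuity, $\theta_1>\theta_2$ also holds for small $\delta<0$. At rate $\frac12$, long blocks of gap $1$ and of silence then beat the balanced schedule.
\end{remark}

\begin{remark}\label{rem:mm}
Multimodularity of $-M$ would require the mixed second difference of $M$, under one-slot delays of two different submissions, to be nonnegative. This fails for $q=q_0=\frac14$ and every $q_1<\frac14$. By (\ref{eq:acc}), the expected number of jobs accepted along a word $v$ is $CG(v;c,\gamma)$ plus a constant. In $v=(n,2,1,2)$, one delay turns $(n,2)$ into $(n+1,1)$, and another turns $(1,2)$ into $(2,1)$. The mixed difference is $-C$ times the product of
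\begin{align*}
\phi_1\phi_{n+1}(c)-\phi_2\phi_n(c)\quad\text{and}\quad\phi_2\phi_1(\gamma)-\phi_1\phi_2(\gamma).
\end{align*}
The second factor is $(1-b_1)(1-b_2)(x_2^*-x_1^*)>0$. As $n\to\infty$, the first tends to $\gamma\bar\gamma(\lambda\bar\lambda-r\bar r)$, which is positive because $\lambda=\frac12$ and $r>\frac34$.
\end{remark}

Finally, we return to (\ref{eq:P2}) and vary the penalty $p$, with $S$ fixed.

\begin{theorem}\label{th:pen}
(a) If $q_1\geq q_0$, then a single mode is optimal for (\ref{eq:P2}). If $q_1>q_0$ and $q+q_0\leq1$, this mode is silence when $\kappa\geq\theta_{n^\circ}$, and a constant gap $n\leq n^\circ$ otherwise.

(b) Let $q_1<q_0$ and $q+q_0\leq1$. All optimal schedules have the same rate $\rho^*(p)$, and the balanced schedule of this rate (silence, if the rate is zero) is optimal. The function $\rho^*$ is continuous and nonincreasing, and it is zero if and only if
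\begin{align}\label{eq:pc}
p\geq\frac{S\pi^2}{(1-\pi)q_1}.
\end{align}
It takes each rational value in $(0,1)$ on an interval of positive length, and each irrational value in $(0,1)$ at exactly one penalty. The latter penalties form an uncountable set of measure zero, on which no eventually periodic schedule is optimal.
\end{theorem}
\begin{proof}
The bounds (\ref{eq:ub1}) and (\ref{eq:ub2}), together with $M\leq N$, show that $\limsup M(T)/T\leq\Theta(\rho)$ along any sequence of horizons with $N(T)/T\to\rho$. By Lemma~\ref{lem:cost}, problem (\ref{eq:P2}) thus reduces to maximizing $\Theta(\rho)-\kappa\rho$ over $[0,1]$. Moreover, for an optimal schedule, every limit point of $N(T)/T$ is a maximizer.

In case (a), the maximum is the largest of $0$ and the numbers $(\theta_n-\kappa)/n$, which tend to $0$. Under the additional assumptions, it is positive exactly when $\kappa<\theta_{n^\circ}$. In that case, the gap $n^\circ$ beats every longer gap.

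In case (b), $\Theta'(\rho)=C(H(s)-sH'(s))$, where $s=1/\rho$. As a measure, the derivative of $H-sH'$ is $-s\,dH'$. By Lemma~\ref{lem:H}(b), $\Theta$ is therefore strictly concave, and $\Theta'$ is a pure jump function that jumps exactly at the rationals in $(0,1)$. Since $CH(n)=\theta_n\to\pi$, the slope of $\Theta$ at $0$ is $\pi$. Lemmas~\ref{lem:cost} and~\ref{lem:rec} give $\Theta(\rho)\leq q_1=\Theta(1)$. Hence all one-sided slopes in $(0,1)$ lie in $(0,\pi)$.

Strict concavity makes the maximizer unique, continuous and nonincreasing in $\kappa$. It is zero exactly when $\kappa\geq\pi$, which is (\ref{eq:pc}). It equals a given $\rho\in(0,1)$ exactly when $\kappa$ lies between the two slopes at $\rho$. This is an interval of positive length for rational $\rho$, and a single point for irrational $\rho$. As $\Theta'$ varies only by jumps, the intervals cover its range up to a null set. The map $p\mapsto\kappa$ is an increasing diffeomorphism of $(0,\infty)$ onto $(0,1)$, so these statements transfer to $p$. Lastly, an eventually periodic schedule has a rational rate.
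\end{proof}

\section{Numerical Results}
We illustrate the results on the symmetric machine with $q=q_0=\frac12$, where the formulas above can be evaluated exactly. Table~\ref{tab} compares three schedules of rate $\frac23$. The first is the balanced schedule, which alternates the gaps $1$ and $2$. The second uses the same two gaps in long blocks. The third alternates long blocks of gap $1$ with silence. The ranking of the three is reversed as $q_1$ crosses $q_0$.

\begin{table}[h]
\centering
\caption{Throughput at rate $2/3$ for $q=q_0=1/2$. Optimal values are in bold.}
\label{tab}
\begin{tabular}{c|ccc}
$q_1$ & balanced & blocks of $1$ and $2$ & bursts and silence\\ \hline
$1/4$ & $\mathbf{8/39}$ & $1/5$ & $1/6$\\
$1/2$ & $\mathbf{1/3}$ & $\mathbf{1/3}$ & $\mathbf{1/3}$\\
$3/4$ & $2/5$ & $3/7$ & $\mathbf{1/2}$
\end{tabular}
\end{table}

Next, let $S=1$. For $q_1=\frac14$, the optimal rate is $1$ for $p\leq\frac27$. It is $\frac23$ for $p\in[\frac{206}{573},\frac{230}{561}]$, it is $\frac12$ for $p\in[\frac{38}{81},\frac{46}{77}]$, and it reaches $0$ at $p=2$. Every other rational rate has its own interval in between. For $q_1=\frac34$, we have $n^\circ=1$. The server should then submit in every slot if $p<2$, and never if $p>2$.

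We close with a comparison to tracking. In \cite{BU}, a job is sent one slot after the machine is seen to be free, so it is accepted with probability $1-q$, whatever the sampling policy. Without any samples, bursts of gap $1$ achieve the acceptance probability $\theta_1=q_1$ at every rate. The reason is that, once a job has been accepted, the next submission always arrives before an internal job can start. Thus, when $q_1>1-q$, a server that never observes the machine gets more jobs accepted than the tracking server of \cite{BU} does at the same positive submission rate.

\end{document}
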